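\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[ruled]{algorithm2e}

\newcommand{\Eset}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\gbar}{\bar{g}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE\bf Byzantine Fault-Tolerance in Federated SGD\\ with Small Private Memory under $2f$-Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a federated learning system must remember in order to tolerate Byzantine agents. A coordinator and $N$ agents, up to $f$ of them faulty, fit $d$ parameters from noisy gradients. Filters that ignore who sent what in earlier rounds leave an error that never vanishes. The known ways to remove this error and keep the benefit of $N$ agents store a model-sized vector per agent, or per small group of agents. We show that this storage is unnecessary if the faulty agents cannot read the coordinator's memory, even though they see every message.

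Suppose that the non-faulty costs are convex, $L$-smooth and $2f$-redundant, that their average is $\mu$-strongly convex, and that the gradient noise is $\sigma$-sub-Gaussian. Let $\kappa=L/\mu$, let $\lambda\ge\ln(NdR)$ be a confidence parameter, and let $(f+\lambda)/N\le c/\kappa$. After $R\ge C\kappa\lambda^3$ rounds with $T$ samples per agent and round, our method has, with probability at least $1-e^{-\lambda}$, squared error at most $\Gamma\kappa\sigma^2(d+f)/(\mu^2NRT)$ plus an initial term damped by $e^{-\lambda}$. Between rounds the agents keep nothing, and the coordinator keeps $O(N)+\Gamma(d+f)$ real numbers. Here $\Gamma=\lambda^{O(\sqrt{\ln R})}$, which is $N^{o(1)}$ when $d$, $R$ and $e^\lambda$ are polynomial in $N$. For $d\ge f$, the statistical error is within a factor $O(\kappa\Gamma)$ of the best possible with no faults and unlimited memory. The method uses a new filter, \emph{sealed-sketch elimination}. Its analysis rests on a matrix inequality showing that a randomized power iteration detects a persistent bias, in whatever order the bias is delivered.
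\end{abstract}

\begin{IEEEkeywords}
Federated optimization, Byzantine fault-tolerance, linear speedup, streaming algorithms
\end{IEEEkeywords}

\section{Introduction}

A trusted coordinator communicates in rounds with $N$ agents. Agent $i$ has a cost
\begin{align*}
q^i(x)=\Eset\big[Q^i(x;X^i)\big],\qquad x\in\Rset^d,
\end{align*}
and in each round it can draw $T$ fresh samples of $X^i$. An unknown set of at most $f\ge1$ agents, fixed at the outset, is Byzantine. Write $\Hcal$ for the other agents and $q^{\Hcal}$ for the average of their costs. \emph{Exact fault-tolerance} means converging to a minimizer $x^\star_{\Hcal}$ of $q^{\Hcal}$. Gupta and Vaidya~\cite{GV} showed that it requires the following property.

\begin{definition}[\bf $2f$-redundancy]
The non-faulty costs are $2f$-redundant if the sum of any $N-2f$ or more of them has the same minimizers as $q^{\Hcal}$.
\end{definition}

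Gupta, Doan and Vaidya~\cite{GDV} combined local SGD with the \emph{comparative elimination} (CE) filter, which drops the $f$ local estimates farthest from the global one. Their method remembers only the global estimate. It is exact when gradients are noiseless and $f/(N-f)\le\mu/(3L)$, where $L$ and $\mu$ are the smoothness and strong convexity constants. With noisy gradients, its error bound contains a term that does not decrease with time.

Some record of the past is needed to remove that term. Karimireddy, He and Jaggi~\cite{KHJ} proved that an algorithm which does not link each agent's gradients across rounds has a positive limiting error. The usual record is a momentum vector or a running sum for every agent~\cite{AAL,KHJ,DD}. This costs $Nd$ numbers, whereas fault-free training needs $O(d)$. One can save memory by following only a few agents, but this gives up the \emph{linear speedup}: the factor $1/N$ in the error that comes from pooling everyone's samples.

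It is therefore natural to ask whether vanishing error, linear speedup and the small footprint of CE can be had together. We show that they can, up to subpolynomial factors, in the following model.

\begin{definition}[\bf Private coordinator]\label{def:private}
The faulty agents may collude and have unlimited computing power. They know the algorithm and all the costs. They see every message, including the non-faulty messages of the current round. They cannot read the coordinator's memory or random bits, and cannot foresee samples that have not been drawn.
\end{definition}

The difficulty is already present in mean estimation with unit noise and $f$ proportional to $N$. Let the faulty agents add a common offset to their messages. After $K$ rounds, the average message of one agent carries noise of length about $\sqrt{d/K}$, while the target accuracy is $\sqrt{d/(NK)}$. An offset far above the target can therefore hide in each agent's noise. To expose it, the coordinator must find its direction. This is a singular vector of the $N\times d$ matrix of accumulated messages, which is the matrix we do not want to store. Power iteration would need to read that matrix repeatedly, but the faulty agents can behave differently on each reading.

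\subsection{\bfseries Main Contributions}

We propose \emph{sealed-sketch elimination} (SSE). The coordinator runs several randomized power iterations on the message stream and keeps their states sealed. From time to time it opens one, compares the agents along the directions found, and discards it. For a private coordinator and sub-Gaussian noise we prove the following.

\begin{itemize}[leftmargin=5mm]
\item \textbf{For one aggregation task} in which $95\%$ of the senders are good, SSE estimates their common mean with almost linear speedup and almost linear memory. Differences among the good senders' means enter the error with only a constant factor (Theorem~\ref{thm:filter}).

\item \textbf{For federated optimization}, take the assumptions on the costs made in~\cite{GDV}, and let $(f+\lambda)/N\le c\mu/L$. Apart from an initial term, with high probability
\begin{align*}
\|\xbar-x^\star_{\Hcal}\|^2\le\Gamma\,\frac{L}{\mu}\cdot\frac{\sigma^2(d+f)}{\mu^2NRT},\qquad\Gamma=\lambda^{O(\sqrt{\ln R})},
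\end{align*}
after $R\ge C\lambda^3L/\mu$ rounds, where $\lambda\ge\ln(NdR)$. The agents are stateless, and the coordinator carries $O(N)+\Gamma(d+f)$ real numbers between rounds (Theorem~\ref{thm:opt}).

\item \textbf{If messages can be resent within a round}, the same bound covers the coordinator's entire working memory (Theorem~\ref{thm:stream}).
\end{itemize}

\subsection{Related Work}

Alistarh, Allen-Zhu and Li~\cite{AAL} keep a scalar and a vector running sum per agent, and remove agents whose sums stray from a median. Our comparison step follows their scalar test, but uses different test directions. Momentum methods~\cite{KHJ,RESAM} move the vector to the agents. Dutta and Doan~\cite{DD} add such a vector to the algorithm of~\cite{GDV} and obtain exact convergence at rate $O(1/R)$ under $2f$-redundancy. These works assume only bounds on the length or total variance of the noise. For a constant fraction of faults, their guarantees do not improve with $N$.

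Errors of order $(d+f)/N$ come from spectral filtering~\cite{DKK,DL}, applied to the average gradient of each agent or group of agents~\cite{Data,Zhu}. To keep improving as rounds pass, these averages have to be accumulated. This takes order $Nd$ numbers, or order $fd$ after grouping~\cite{CSX,Bucket}. We use grouping, and we apply the standard spectral filter within single rounds.

The closest low-memory result is that of Diakonikolas, Kane, Pensia and Pittas~\cite{DKPP}. They estimate a mean robustly in nearly linear space by running power iterations on fresh batches. Their stream is i.i.d.\ from one contaminated distribution, so successive batches are statistically alike, and their error does not tend to zero. In our problem the corruption may change at every round and the error must vanish. Scoring senders against a sketched matrix potential goes back to Dong, Hopkins and Li~\cite{DHL}.

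A fixed linear sketch that approximates the operator norm of an $n\times n$ matrix within a constant factor needs $\Omega(n^2)$ numbers~\cite{LW}, so we use sketches that adapt to the stream. Price and Xun~\cite{PX} analyze Oja's method on adversarially ordered positive semidefinite updates with a large spectral gap. Our updates have neither a sign nor a gap. Using each sketch only once is the sketch-switching idea of~\cite{BJWY}. Lemma~\ref{lem:growth}, which we have not seen stated before, is a matrix analogue of the fact that time-averaging a cooperative system cannot raise its growth rate~\cite{HSV}.

\section{Federated SGD with Sealed Sketches}\label{sec:alg}

We first describe the filter. It listens to $n$ \emph{sources} for $K=m^J$ rounds, and source $i$ sends $g^i_t\in\Rset^d$ in round $t$. A missing message counts as zero. Later, each source will be a group of agents.

Time is divided at $J$ levels. A \emph{level-$j$ block} is one of the consecutive intervals of $\ell_j=m^{j-1}$ rounds. The $m$ level-$j$ blocks inside one level-$(j+1)$ block form a \emph{level-$j$ phase}.

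For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For $Y\in\Rset^{n\times d}$ let
\begin{align*}
\Dcal(Y)=\begin{pmatrix}0&Y\\Y^{\top}&0\end{pmatrix}.
\end{align*}
This matrix is symmetric and its largest eigenvalue is $\|Y\|$.

The filter is given a noise level $\tau>0$, a heterogeneity level $\zeta\ge0$ and a confidence parameter $\lambda$. With a large absolute constant $C_0$, it sets
\begin{gather}
W=2n\zeta^2+C_0\tau^2(n+d),\qquad\theta_j=\ell_j\zeta+C_0\tau\sqrt{\lambda\ell_j},\qquad w=\lceil C_0m^2\lambda\rceil,\notag\\
\Xi_1=4\sqrt W,\qquad\Xi_{j+1}^2=4m\lambda\,\Xi_j^2+72m^2\sqrt n\,\theta_j\,\Xi_j.\label{eq:Xi}
\end{gather}

\begin{algorithm}[t]
\textbf{Initialization:} $\Scal=\Acal=\{1,\dots,n\}$.\\
\textbf{Rounds:} For $t=1,\dots,K$
\begin{enumerate}[leftmargin=5mm,rightmargin=8mm]
\item \emph{Preparation}, for each level $j$. If a phase begins, create $m$ sealed sketches in $\Rset^{(n+d)\times w}$ with independent $\mathcal N(0,1/w)$ entries. If the $r$th block of the phase begins, open the $r$th sketch, let $V_j$ be its last $d$ rows, and reset the level-$j$ scores to zero.
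\item \emph{Screening.} Receive the messages. Let $Y$ have the rows $g^i_t$, $i\in\Scal$, centered at their mean. Find a unit vector $v$ with $\|Yv\|^2\ge\frac12\|Y\|^2$. If $\|Yv\|^2>8W$, delete one source from $\Scal$, choosing $i$ with probability $(Yv)_i^2/\|Yv\|^2$, and repeat.
\item \emph{Comparison.} For each level $j$, each column $z$ of $V_j$ and each of the $n$ sources, add $\langle g^i_t,z\rangle$ to the score of $i$ for $z$. Delete from $\Acal$ every source whose score differs from the median of the $n$ scores for $z$ by more than $2\theta_j\|z\|$. Then replace $\Acal$ by $\Acal\cap\Scal$.
\item \emph{Averaging.} Let $\gbar_t$ be the mean of $g^i_t$ over $\Acal$ (zero if $\Acal$ is empty). Let $Y_t\in\Rset^{n\times d}$ have rows $g^i_t-\gbar_t$ for $i\in\Acal$, and zero rows elsewhere.
\item \emph{Sketching.} For each sealed level-$j$ sketch $Z$, add $\Dcal(Y_t)Z/\Xi_j$ to its buffer $B$, which starts each block at zero. If a level-$j$ block ends, replace $Z$ by $Z+BO$, where $O\in\Rset^{w\times w}$ has fresh independent $\mathcal N(0,1/w)$ entries.
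\end{enumerate}
\textbf{Output:} $\hat g=\frac1K\sum_{t=1}^K\gbar_t$.
\caption{The SSE Filter}\label{alg:filter}
\end{algorithm}

Algorithm~\ref{alg:filter} gives the details. To see the idea, fix a level-$j$ phase. Let $X_r$ be the sum of the $Y_t$ over its $r$th block, and put
\begin{align}
H_r=\Dcal(X_r)/\Xi_j,\qquad\Sigma_1=I,\qquad\Sigma_{r+1}=\Sigma_r+H_r\Sigma_rH_r.\label{eq:Sigma}
\end{align}
The matrices $X_r$ and $\Sigma_r$ are never stored. The sketch $Z$ opened in block $r$ has not yet affected any decision, so $ZZ^\top$ is a faithful random estimate of $\Sigma_r$. The comparisons keep the trace of $\Sigma_r$ from growing quickly. On the other hand, a direction in which the $H_r$ add up forces $\Sigma_r$ to grow exponentially. Hence there is no such direction.

The growth argument needs $\|H_r\|\le1$. Each level supplies this bound to the next, and screening supplies it to the first.

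Algorithm~\ref{alg:opt} uses the filter to take gradient steps. An agent spends its $T$ local samples at the broadcast point. Up to scaling, its message is the small-step limit of the local update in~\cite{GDV}. The parameters are specified in Section~\ref{sec:optresult}.

\begin{algorithm}[t]
\textbf{Initialization:} The coordinator has $\xbar_0$ and a bound $\Delta_0\ge q^{\Hcal}(\xbar_0)-q^{\Hcal}(x^\star_{\Hcal})$.\\
\textbf{Epochs:} For $k=0,\dots,E-1$
\begin{enumerate}[leftmargin=5mm,rightmargin=8mm]
\item The coordinator forms $n$ groups of $b$ slots and fills each slot with an independent uniformly random agent.
\item In each of $K$ rounds it broadcasts $\xbar_k$, and every agent returns the mean of $T$ fresh stochastic gradients at $\xbar_k$. The mean over the slots of a group is the message of one source.
\item It passes these messages to a new copy of Algorithm~\ref{alg:filter}, with confidence parameter $3\lambda$, $\zeta^2=200L\Delta_k/b$ and $\tau^2=5\lambda\sigma^2/(bT)$.
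\item With $\hat g$ the output of that copy and $\eta$ its error level from~\eqref{eq:eta}, it sets
\[
\xbar_{k+1}=\xbar_k-\frac{\hat g}{L},\qquad\Delta_{k+1}=\Big(1-\frac{\mu}{2L}\Big)\Delta_k+\frac{\eta^2}{2L}.
\]
\end{enumerate}
\caption{Federated SGD with the SSE Filter}\label{alg:opt}
\end{algorithm}

\section{Main Results}\label{sec:results}

The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $C$ may change from line to line. Memory is counted in real numbers, with exact arithmetic. All proofs are in the appendix.

\subsection{One Aggregation Task}

\begin{assump}[Good sources]\label{asp:sources}
There are a set $\Gcal$ of at least $0.95n$ sources and vectors $g^\star$ and $h^i$ with $\|h^i\|\le\zeta$, all fixed before the first round, such that $g^i_t=g^\star+h^i+\xi^i_t$ for $i\in\Gcal$. Conditionally on everything generated before the messages of round $t$,
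\begin{align*}
\Eset\exp\Big(\sum_{i\in\Gcal}\langle u_i,\xi^i_t\rangle\Big)\le\exp\Big(\frac{\tau^2}{2}\sum_{i\in\Gcal}\|u_i\|^2\Big)\qquad\text{for all }u_i\in\Rset^d.
\end{align*}
\end{assump}

\begin{assump}[Sealing]\label{asp:seal}
The Gaussian matrices drawn for the sketches are independent of the messages and of the random choices made in screening.
\end{assump}

The sources outside $\Gcal$ are called \emph{bad}. Their messages are otherwise arbitrary.

\begin{thm}\label{thm:filter}
Let Assumptions~\ref{asp:sources} and~\ref{asp:seal} hold. Suppose that $\lambda\ge\max\{3,\ln(ndK)\}$, $n\ge C_1\lambda$ and $m\ge16\lambda^2$. Put $p=\lceil\log_2\log_2m\rceil$ and
\begin{align}
\eta^2=C_1\,m^{p+1}(10\lambda)^{J+1}\,\frac{\tau^2}{K}\Big(1+\frac dn\Big).\label{eq:eta}
\end{align}
Then, with probability at least $1-e^{-\lambda}$, the output of Algorithm~\ref{alg:filter} satisfies
\begin{align*}
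\|\hat g-g^\star\|^2\le C_1\zeta^2+\eta^2.
\end{align*}
The filter keeps $O(Jm^3\lambda(n+d))$ numbers between rounds.
\end{thm}

\begin{remark}
Since $K=m^J$, both $J$ and $\ln m$ can be taken near $\sqrt{\ln K}$ when $K$ is large. The overheads in error and memory are then subpolynomial. No overhead multiplies $\zeta^2$. This is why the tolerated fraction of faults in the next theorem is of order $\mu/L$.
\end{remark}

\subsection{Federated Optimization}\label{sec:optresult}

\begin{assump}[Costs]\label{asp:costs}
The non-faulty costs are convex and $2f$-redundant, and have $L$-Lipschitz gradients. Their average $q^{\Hcal}$ is $\mu$-strongly convex.
\end{assump}

\begin{assump}[Noise]\label{asp:noise}
All non-faulty samples are independent. There is $\sigma>0$ such that, for all $i\in\Hcal$ and $x,u\in\Rset^d$,
\begin{align*}
\Eset\exp\big\langle u,\nabla Q^i(x;X^i)-\nabla q^i(x)\big\rangle\le\exp\big(\sigma^2\|u\|^2/2\big).
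\end{align*}
\end{assump}

Individual costs may differ and need not be strongly convex. Note that $\sigma^2$ bounds the variance in each direction, so the total variance used in~\cite{GDV} may be as large as $d\sigma^2$.

Let $\kappa=L/\mu$. For a budget of $R$ rounds and a large constant $C_2$, Algorithm~\ref{alg:opt} uses
\begin{gather*}
E=\lceil2\kappa\lambda\rceil,\qquad n=\lceil C_2(f+\lambda)\rceil,\qquad b=\lfloor N/n\rfloor,\qquad K_0=R/E,\qquad m_0=\lceil144\lambda^2\rceil,\\
J=\max\Big\{1,\Big\lfloor\frac{\ln K_0}{\sqrt{\ln K_0}+\ln m_0}\Big\rfloor\Big\},\qquad m=\lfloor K_0^{1/J}\rfloor,\qquad K=m^J.
\end{gather*}

\begin{thm}\label{thm:opt}
Let the coordinator be private and let Assumptions~\ref{asp:costs} and~\ref{asp:noise} hold. Suppose that $\lambda\ge\max\{3,\ln(NdR)\}$ and
\begin{align}
\frac{f+\lambda}{N}\le c\,\frac{\mu}{L},\qquad R\ge C\kappa\lambda^3.\label{eq:cond}
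\end{align}
Put $\Gamma=\lambda^{C\sqrt{\ln R}}$. Then Algorithm~\ref{alg:opt} uses at most $R$ rounds, and with probability at least $1-e^{-\lambda}$,
\begin{align}
\|\xbar_E-x^\star_{\Hcal}\|^2\le\frac{2\Delta_0}{\mu}\,e^{-\lambda}+\Gamma\kappa\,\frac{\sigma^2(d+f)}{\mu^2NRT}.\label{eq:main}
\end{align}
Between rounds, the agents keep nothing and the coordinator keeps at most $CN+\Gamma(d+f)$ numbers.
\end{thm}

\begin{remark}
Take $Q^i(x;X)=\frac\mu2\|x-X\|^2$ with Gaussian $X$, as in the experiments of~\cite{GDV}. Even with no faults and all $NRT$ samples in memory, the minimax squared error is $\sigma^2d/(\mu^2NRT)$. For $d\ge f$, the second term of~\eqref{eq:main} exceeds this by a factor of at most $2\kappa\Gamma$.

For example, fix $\kappa$ and a small constant fraction of faults. Let $d\ge N$, and let $d$, $R$ and $e^\lambda$ be polynomial in $N$. Then the speedup over a single agent is $N^{1-o(1)}$, and the memory is that of $N^{o(1)}$ copies of the model.
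\end{remark}

\subsection{Memory within a Round}

As written, screening holds the messages of the current round together. This too can be avoided. Call one reading of the current round's messages, one message at a time, a \emph{pass}.

\begin{thm}\label{thm:stream}
In the setting of Theorem~\ref{thm:opt}, suppose that a non-faulty agent resends its current message on request. A faulty agent may answer differently each time. Then Algorithm~\ref{alg:opt} can be implemented with at most $CN+\Gamma(d+f)$ numbers in the coordinator's memory at all times, using $O(\lambda(R+En))$ passes in total. The bound~\eqref{eq:main} holds with probability at least $1-2e^{-\lambda}$.
\end{thm}

\section*{Summary}

A Byzantine-tolerant system has to learn from history, but it need not store a vector per agent. With a private coordinator, sub-Gaussian noise, $2f$-redundancy and a fraction of faults of order $\mu/L$, sealed sketches give almost linear speedup with stateless agents and almost linear memory.

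The result has limits. The overhead $\Gamma$ is subpolynomial rather than polylogarithmic, so the rate proved is $R^{-1+o(1)}$ rather than $O(1/R)$. The error bound also carries a factor $\kappa$. We have not optimized the constants or analyzed rounding, and we make no claim of practical efficiency. Nothing is claimed against an adversary who can read the coordinator's memory.

\appendix

\subsection{Two Lemmas on the Recursion~\eqref{eq:Sigma}}

\begin{lem}[Growth]\label{lem:growth}
Let $\Sigma$ be positive definite, and let $H$ be symmetric with $\|H\|\le1$. For every unit vector $v$,
\begin{align*}
v^\top\big[\ln(\Sigma+H\Sigma H)-\ln\Sigma\big]v\ \ge\ \tfrac12\,(v^\top Hv)^2.
\end{align*}
\end{lem}

\begin{proof}
Put $A_s=\Sigma+sI$ and $F=H\Sigma^{1/2}$. By the integral formula for the matrix logarithm, the left side equals
\begin{align*}
\int_0^\infty v^\top\big[A_s^{-1}-(A_s+FF^\top)^{-1}\big]v\,ds.
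\end{align*}
By the Woodbury identity, the integrand is $a^\top M^{-1}a$, where $a=F^\top A_s^{-1}v$ and $M=I+F^\top A_s^{-1}F$. For any $y$ we have $a^\top M^{-1}a\ge2y^\top a-y^\top My$. Take $y=\Sigma^{-1/2}x$ and use $HA_s^{-1}H\preceq s^{-1}I$. Then, for any $x$, the integrand is at least
\begin{align}
2x^\top HA_s^{-1}v-x^\top(\Sigma^{-1}+s^{-1}I)x.\label{eq:var}
\end{align}
Choose $x=\alpha s\Sigma A_s^{-2}v$ with $\alpha=v^\top Hv$. Work in an eigenbasis of $\Sigma$, with eigenvalues $e_i$. The quadratic term of~\eqref{eq:var} integrates to
\begin{align*}
\alpha^2\sum_iv_i^2\int_0^\infty\frac{se_i}{(e_i+s)^3}\,ds=\frac{\alpha^2}{2}.
\end{align*}
The linear term integrates to $2\alpha\sum_{i,k}v_iH_{ik}v_kI_{ik}$, where
\begin{align*}
I_{ik}=\int_0^\infty\frac{se_i\,ds}{(e_i+s)^2(e_k+s)},\qquad
I_{ik}+I_{ki}=\int_0^\infty\frac{d}{ds}\Big[\frac{s^2}{(e_i+s)(e_k+s)}\Big]ds=1.
\end{align*}
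Since $H$ is symmetric, the linear term integrates to $\alpha\,v^\top Hv=\alpha^2$. The difference is $\alpha^2/2$.
\end{proof}

\begin{lem}[Sketching]\label{lem:sketch}
Let $r\le m$. Fix symmetric matrices $H_1,\dots,H_{r-1}$, define $\Sigma_r$ by~\eqref{eq:Sigma}, and fix a positive semidefinite matrix $A$. Let $Z_{q+1}=Z_q+H_qZ_qO_q$, where $Z_1$ and the $O_q$ have $w$ columns and independent $\mathcal N(0,1/w)$ entries. With probability at least $1-4m\exp(-w/(512m^2))$,
\begin{align*}
\tfrac12\tr(A\Sigma_r)\le\tr(Z_r^\top AZ_r)\le2\tr(A\Sigma_r).
\end{align*}
\end{lem}

\begin{proof}
Define $A_r=A$ and $A_q=A_{q+1}+H_qA_{q+1}H_q$. Then $\tr(A_q\Sigma_q)$ does not depend on $q$, so $\tr A_1=\tr(A\Sigma_r)$. Let $\phi_q=\tr(Z_q^\top A_qZ_q)$ and $\epsilon=1/(8m)$.

Condition on $Z_q$, and put $U=A_{q+1}^{1/2}Z_q$ and $U'=A_{q+1}^{1/2}H_qZ_q$. Then
\begin{align*}
\phi_q=\|U\|_F^2+\|U'\|_F^2,\qquad\phi_{q+1}=\|U\|_F^2+2\tr(U^\top U'O_q)+\|U'O_q\|_F^2.
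\end{align*}
The middle term is a centered Gaussian with variance $4\|U^\top U'\|_F^2/w\le\phi_q^2/w$. Its absolute value therefore exceeds $\epsilon\phi_q$ with probability at most $2e^{-w\epsilon^2/2}$.

The last term is $\|U'\|_F^2$ times a convex combination of variables with law $\chi^2_w/w$. By Jensen's inequality, the Chernoff bound for one such variable also holds for the combination. So the combination lies in $[1-\epsilon,1+\epsilon]$ except with probability $2e^{-w\epsilon^2/8}$.

Thus $|\phi_{q+1}-\phi_q|\le2\epsilon\phi_q$ except with probability $4e^{-w\epsilon^2/8}$. The same chi-square bound gives $|\phi_1-\tr A_1|\le\epsilon\tr A_1$. Finally, $(1\pm2\epsilon)^m\in[\frac12,2]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:filter}}

\begin{proof}
Each level holds at most $m$ sketches and buffers of size $(n+d)\times w$, and $nw$ scores. This gives the memory bound.

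Let $\Acal_t$ be the set averaged in round $t$. These sets are nested and decreasing. In every phase, define $\Sigma_r$ by~\eqref{eq:Sigma}. It is block diagonal, with an $n\times n$ block $\Lambda_r$ and a $d\times d$ block $\Psi_r$ that satisfy
\begin{align}
\Lambda_{r+1}=\Lambda_r+X_r\Psi_rX_r^\top/\Xi_j^2,\qquad\Psi_{r+1}=\Psi_r+X_r^\top\Lambda_rX_r/\Xi_j^2.\label{eq:blocks}
\end{align}
For a round $t$ in a block that starts at round $t_0$, put
\begin{align*}
P^i_t=\sum_{t'=t_0}^t(g^i_{t'}-g^\star),\qquad D_t=\sum_{t'=t_0}^t(\gbar_{t'}-g^\star).
\end{align*}
Both are zero for $t=t_0-1$.

\emph{Step 1: three likely events.} For large $C_0$, each of the following fails with probability at most $e^{-\lambda}/4$.
\begin{enumerate}[label=(\alph*)]
\item The matrices $\xi_t$ with rows $\xi^i_t$, $i\in\Gcal$, satisfy $\|\xi_t\|^2\le C_0\tau^2(n+d)/2$ for all $t$, and $\|\sum_t\xi_t\|^2\le C_0K\tau^2(n+d)$.
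\item In every level-$j$ block, $|\langle P^i_t,z\rangle|\le\theta_j\|z\|$ for all rounds $t$, all $i\in\Gcal$ and all columns $z$ of $V_j$.
\item In the $r$th block of every level-$j$ phase, for all rounds $t$ and all sources $i$,
\begin{align*}
\|V_j\|_F^2\le2\tr\Psi_r,\qquad(P^i_t)^\top\Psi_rP^i_t\le2\|V_j^\top P^i_t\|^2.
\end{align*}
\end{enumerate}

For (a), let $a$ and $v$ be unit vectors. By Assumption~\ref{asp:sources}, $a^\top\xi_tv$ and $\sum_ta^\top\xi_tv$ are sub-Gaussian with parameters $\tau$ and $\tau\sqrt K$. Take a union bound over $t$ and over $\frac14$-nets, which give at most $9^{n+d}$ pairs $(a,v)$, and use $n\ge\lambda\ge\ln K$.

For (b), the column $z$ is fixed before the messages of the block. Hence the noise part of $\langle P^i_t,z\rangle$ is conditionally sub-Gaussian with parameter $\tau\sqrt{\ell_j}\|z\|$. The part due to $h^i$ is at most $\ell_j\zeta\|z\|$. There are $JKnw=e^{O(\lambda)}$ inequalities, so a union bound applies.

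For (c), fix the sketch opened in this block. Condition on all messages, on the screening choices, and on the Gaussian matrices of all other sketches. A sketch influences nothing before it is opened, so this conditioning determines $H_1,\dots,H_{r-1}$. It also determines every $P^i_t$. By Assumption~\ref{asp:seal}, the Gaussian matrices of the fixed sketch keep their distribution. Apply Lemma~\ref{lem:sketch} with $A=\mathrm{diag}(0,I_d)$ and with $A=\mathrm{diag}(0,P^i_t(P^i_t)^\top)$. There are $e^{O(\lambda)}$ applications in all, and $w\ge C_0m^2\lambda$.

\emph{Step 2: most good sources survive.} Under (b), the good scores for $z$ lie within $\theta_j\|z\|$ of a common value, and so does the median score. Therefore comparison never deletes a good source. Moreover,
\begin{align}
|\langle P^i_t,z\rangle|\le3\theta_j\|z\|\qquad\text{for all }i\in\Acal_t.\label{eq:pass}
\end{align}

Now consider a deletion in screening. Suppose that the bound on $\xi_t$ in (a) holds, and that $\Scal$ contains $n_g\ge0.85n$ good and $n_b\le0.05n$ bad sources. Let $Q=\|Yv\|^2>8W$, and let $\delta$ be the mean of $(Yv)_i$ over the good sources in $\Scal$. Their sum of squared deviations from $\delta$ is at most $\sum_{i\in\Gcal}\langle h^i+\xi^i_t,v\rangle^2\le W$. The entries of $Yv$ sum to zero, so $(n_g\delta)^2\le n_bQ$ by the Cauchy--Schwarz inequality. The probability of deleting a good source is thus at most
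\begin{align*}
\frac{W+n_g\delta^2}{Q}\le\frac18+\frac{n_b}{n_g}\le\frac14.
\end{align*}
Let $x$ be the number of good sources deleted from $\Scal$ minus the number of bad ones. While $x<0.05n$, fewer than $0.1n$ good sources have been deleted, so $n_g\ge0.85n$. Hence $3^x$ is a supermartingale until $x\ge0.05n$ or the bound on some $\xi_t$ fails. The former happens first with probability at most $3^{-0.05n}\le e^{-\lambda}/4$.

From now on, assume that (a)--(c) hold and that $x$ stays below $0.05n$. This has probability at least $1-e^{-\lambda}$. Every $\Acal_t$ then contains at least $0.85n$ good sources.

\emph{Step 3: the rows of a block are small for $\Psi_r$.} Fix the $r$th block of a level-$j$ phase. Write $|u|=(u^\top\Psi_ru)^{1/2}$ and $\beta=6\theta_j\sqrt{\tr\Psi_r}$. By (c) and~\eqref{eq:pass}, every $i\in\Acal_t$ satisfies
\begin{align*}
|P^i_t|^2\le18\theta_j^2\|V_j\|_F^2\le\beta^2.
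\end{align*}
Let $t_i$ be the last round $t$ of the block with $i\in\Acal_t$, or $t_0-1$ if there is none. Row $i$ of $\sum_{t'=t_0}^tY_{t'}$ is $P^i_{\min(t,t_i)}-D_{\min(t,t_i)}$. These rows sum to zero, so
\begin{align*}
|\Acal_t|\,D_t=\sum_{i=1}^nP^i_{\min(t,t_i)}-\sum_{i\notin\Acal_t}D_{t_i}.
\end{align*}
Choose $t$ in the block to maximize $|D_t|$. Then $(2|\Acal_t|-n)|D_t|\le n\beta$, which gives $|D_t|\le2\beta$. So every row $u$ of $X_r$ has $|u|\le3\beta$, and
\begin{align}
\tr(X_r\Psi_rX_r^\top)\le\rho_j^2\tr\Psi_r,\qquad\text{where }\rho_j=18\sqrt n\,\theta_j.\label{eq:read}
\end{align}

\emph{Step 4: every level-$j$ block has $\|\sum_tY_t\|\le\Xi_j$.} We use induction on $j$, up to $j=J+1$. Screening stops with $\|Y\|^2\le16W$. The matrix $Y_t$ arises from $Y$ by deleting rows and centering again, and both operations are contractions. This proves the case $j=1$.

Suppose the claim holds at level $j$, and fix a level-$j$ phase. Then $\|H_r\|\le1$ for all $r$. Put $\gamma=\rho_j/\Xi_j+1/m$. By~\eqref{eq:blocks} and~\eqref{eq:read},
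\begin{align*}
\tr\Lambda_{r+1}\le\tr\Lambda_r+\gamma^2\tr\Psi_r,\qquad\tr\Psi_{r+1}\le\tr\Psi_r+\tr\Lambda_r.
\end{align*}
So $\tr\Lambda_r+\gamma\tr\Psi_r$ grows by a factor of at most $1+\gamma$ per block. It starts at $n+\gamma d$. Since $\gamma\ge1/m$, we obtain $\|\Sigma_{m+1}\|\le m(n+d)(1+\gamma)^{m+1}$, and hence
\begin{align*}
\ln\|\Sigma_{m+1}\|\le\ln\big(m(n+d)\big)+2+2m\rho_j/\Xi_j\le2\lambda+2m\rho_j/\Xi_j.
\end{align*}
Let $v$ be a unit eigenvector for the largest eigenvalue of $\sum_rH_r$. Summing Lemma~\ref{lem:growth} over the phase gives $\sum_r(v^\top H_rv)^2\le2\ln\|\Sigma_{m+1}\|$. Therefore
\begin{align*}
\Big\|\sum_rX_r\Big\|^2=\Xi_j^2\Big(\sum_rv^\top H_rv\Big)^2\le2m\,\Xi_j^2\ln\|\Sigma_{m+1}\|\le4m\lambda\Xi_j^2+4m^2\rho_j\Xi_j=\Xi_{j+1}^2.
\end{align*}

\emph{Step 5: solving the recursion.} Put $y_j=\Xi_j/\ell_j$ and $a_j=\rho_j/\ell_j$. Then~\eqref{eq:Xi} becomes
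\begin{align}
y_{j+1}^2=\frac{4\lambda}{m}y_j^2+4a_jy_j,\qquad\text{with }a_j^2\le Cn\Big(\zeta^2+\frac{\lambda\tau^2}{\ell_j}\Big).\label{eq:y}
\end{align}
Since $4a_jy_j\le\lambda y_j^2/m+4ma_j^2/\lambda$, we have $y_{j+1}^2\le(5\lambda/m)y_j^2+Cmn(\zeta^2+\tau^2/\ell_j)$. Now $5\lambda/m\le\frac12$ and $y_1^2=16W$, so induction gives
\begin{align}
y_j^2\le Cm\Big(n\zeta^2+\frac{m(10\lambda)^j\tau^2(n+d)}{\ell_j}\Big).\label{eq:rough}
\end{align}

The last $p$ levels remove the factor $m$ in front of $\zeta^2$. Let $j_0=\max\{J+1-p,1\}$ and
\begin{align*}
\bar a^2=C'\Big(n\zeta^2+\frac{m(10\lambda)^{j_0}\tau^2(n+d)}{\ell_{j_0}}\Big).
\end{align*}
By~\eqref{eq:y} and~\eqref{eq:rough}, we can choose the absolute constant $C'$ so that $a_j\le\bar a$ for $j\ge j_0$, $y_{j_0}\le\sqrt m\,\bar a$, and $y_{j_0}\le\bar a$ if $j_0=1$.

Let $z_j=y_j/\bar a$ for $j\ge j_0$. If $z_j\le\sqrt m$, then~\eqref{eq:y} and $m\ge16\lambda^2$ give $z_{j+1}^2\le5z_j$. In particular $z_{j+1}\le\sqrt m$. Hence $z_{j+1}/5\le\sqrt{z_j/5}$ for all $j\ge j_0$. If $j_0=1$, it follows that $z_{J+1}\le5$. Otherwise there are $p$ steps, and $z_{J+1}\le5(\sqrt m)^{2^{-p}}\le8$. Since $\ell_{J+1}=K$ and $\ell_{j_0}\ge K/m^p$, we conclude that
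\begin{align}
\frac{\Xi_{J+1}^2}{K^2}\le C\Big(n\zeta^2+\frac{m^{p+1}(10\lambda)^{J+1}\tau^2(n+d)}{K}\Big).\label{eq:final}
\end{align}

\emph{Step 6: the error.} For each good source $i\in\Acal_K$, row $i$ of $\sum_{t=1}^KY_t$ equals
\begin{align*}
Kh^i+\sum_t\xi^i_t-K(\hat g-g^\star).
\end{align*}
There are at least $0.85n$ such rows. Taking operator norms of the corresponding submatrices, and using (a) and Step~4, we get
\begin{align*}
\sqrt{0.85n}\,K\|\hat g-g^\star\|\le\Xi_{J+1}+K\sqrt n\,\zeta+\tau\sqrt{C_0K(n+d)}.
\end{align*}
Together with~\eqref{eq:final}, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
Write $\Delta(x)=q^{\Hcal}(x)-q^{\Hcal}(x^\star_{\Hcal})$. Fix $i\in\Hcal$. As $f\ge1$, redundancy shows that $x^\star_{\Hcal}$ minimizes the sums of costs over both $\Hcal$ and $\Hcal\setminus\{i\}$. Thus $\nabla q^i(x^\star_{\Hcal})=0$, and $x^\star_{\Hcal}$ minimizes $q^i$, as observed in~\cite{GV}. Smoothness then gives $\|\nabla q^i(x)\|^2\le2L(q^i(x)-q^i(x^\star_{\Hcal}))$. Averaging over $i$,
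\begin{align}
\frac1{|\Hcal|}\sum_{i\in\Hcal}\|\nabla q^i(x)\|^2\le2L\Delta(x).\label{eq:self}
\end{align}

We show by induction that $\Delta(\xbar_k)\le\Delta_k$, with failure probability at most $3e^{-3\lambda}$ per epoch. Condition on the history before epoch $k$, and assume the inequality for $k$.

Call a group good if all its agents are non-faulty and their mean gradient at $\xbar_k$ is within $\zeta$ of $g^\star=\nabla q^{\Hcal}(\xbar_k)$. A group contains a faulty agent with probability at most $bf/N\le f/n\le0.01$. Given that it does not, its slots are independent and uniform on $\Hcal$. By~\eqref{eq:self} and Markov's inequality, it then fails to be good with probability at most $2L\Delta_k/(b\zeta^2)=0.01$. The groups are independent. For large $C_2$, Hoeffding's inequality shows that at least $0.95n$ of them are good, except with probability $e^{-3\lambda}$.

The number of slots held by one agent is binomial with mean at most $1$. It is therefore at least $s$ with probability at most $1/s!$. So, except with probability $e^{-3\lambda}$, no agent holds more than $5\lambda$ slots. Condition on a choice of groups with both properties.

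Let $e^a$ be the noise in the message of a non-faulty agent $a$ in some round. Given the past, these vectors are independent and sub-Gaussian with parameter $\sigma/\sqrt T$. For vectors $u_i$ indexed by the good groups,
\begin{align*}
\sum_i\langle u_i,\xi^i_t\rangle=\sum_a\langle\tilde u_a,e^a\rangle,\qquad\sum_a\|\tilde u_a\|^2\le\frac{5\lambda}{b}\sum_i\|u_i\|^2.
\end{align*}
Here $\tilde u_a$ is the sum of $u_i/b$ over the slots that $a$ holds in good groups, and the inequality is Cauchy--Schwarz. This verifies Assumption~\ref{asp:sources} with $\tau^2=5\lambda\sigma^2/(bT)$.

The sketches use fresh private randomness, and during the epoch the coordinator only repeats $\xbar_k$. No message of the epoch can therefore depend on that randomness. Screening does not use it either. This verifies Assumption~\ref{asp:seal}.

By~\eqref{eq:cond}, $K_0\ge m_0$, and the choice of $J$ gives $m\ge m_0\ge16(3\lambda)^2$. So Theorem~\ref{thm:filter} applies with confidence parameter $3\lambda$. Except with probability $e^{-3\lambda}$, we have $\|\hat g-g^\star\|^2\le C_1\zeta^2+\eta^2$. Smoothness and strong convexity now yield
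\begin{align*}
\Delta(\xbar_{k+1})\le\Delta(\xbar_k)-\frac{\|g^\star\|^2}{2L}+\frac{\|\hat g-g^\star\|^2}{2L}
\le\Big(1-\frac1\kappa+\frac{100C_1}{b}\Big)\Delta_k+\frac{\eta^2}{2L}.
\end{align*}
For small $c$, condition~\eqref{eq:cond} gives $b\ge200C_1\kappa$, so the right side is at most $\Delta_{k+1}$. This completes the induction.

The total failure probability is at most $3Ee^{-3\lambda}\le e^{-\lambda}$. Outside this event,
\begin{align}
\|\xbar_E-x^\star_{\Hcal}\|^2\le\frac{2\Delta_E}{\mu}\le\frac{2\Delta_0}{\mu}e^{-\lambda}+\frac{2\eta^2}{\mu^2}.\label{eq:last}
\end{align}

It remains to estimate the parameters. We have $2^{-J}K_0\le K\le K_0$, so the algorithm uses at most $R$ rounds and $1/K\le3\cdot2^J\kappa\lambda/R$. Since $nb\ge N/2$,
\begin{align*}
\tau^2\Big(1+\frac dn\Big)\le\frac{10\lambda\sigma^2(n+d)}{NT}\le\frac{C\lambda^2\sigma^2(d+f)}{NT}.
\end{align*}
Also,
\begin{align*}
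J\le\sqrt{\ln R},\qquad\ln m\le2\big(\sqrt{\ln R}+\ln m_0\big),\qquad p=O(\ln\ln R).
\end{align*}
Because $\ln\ln R\le\min\{\ln\lambda,\sqrt{\ln R}\}$, both $m^{p+1}(60\lambda)^{J+1}$ and $Jm^3$ are $\lambda^{O(\sqrt{\ln R})}$. Substituting into~\eqref{eq:eta} and~\eqref{eq:last} proves~\eqref{eq:main}.

Besides the filter, the coordinator stores the current point, a few scalars and at most $N$ slot assignments. This gives the memory bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stream}}

\begin{proof}
Each pass polls all the groups in turn, so a source's message can be assembled in $O(d)$ memory. We define $g^i_t$ to be the message received in the first pass of round $t$. During that pass, the coordinator updates the scores and stores the fingerprint $\langle g^i_t,\varphi\rangle$, where $\varphi$ is a private Gaussian vector.

Later passes check the fingerprints of the sources in $\Scal$. With probability one, every changed message is detected. Indeed, until a change is missed, the execution agrees with one that compares entire messages. That execution is independent of $\varphi$, and a fixed nonzero vector is almost surely not orthogonal to $\varphi$.

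When a change is detected, the coordinator deletes the source from $\Scal$, discards the unfinished updates of the round, and returns to screening. Only bad sources are deleted in this way. Such a deletion lowers the quantity $x$ in Step~2 of the proof of Theorem~\ref{thm:filter}, so that step remains valid.

One pass computes the mean over $\Scal$, and each further pass applies $Y^\top Y$ to a vector. The power method with a random start finds a unit vector $v$ with $\|Yv\|^2\ge\frac12\|Y\|^2$ in $O(\lambda)$ iterations, except with probability $e^{-4\lambda}$~\cite{KW}. Steps 4 and 5 of Algorithm~\ref{alg:filter} need two more passes: one for $\gbar_t$, and one for all the products $\Dcal(Y_t)Z$.

Every repetition of screening follows a deletion from $\Scal$. Hence the power method is run at most $R+En$ times in all. This gives the number of passes, and the added failure probability is at most $(R+En)e^{-4\lambda}\le e^{-\lambda}$.

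The schedule of passes depends on the messages and on screening, but never on $\Acal$ or the sketches. Assumption~\ref{asp:seal} therefore still holds, and the proof of Theorem~\ref{thm:opt} applies. The extra memory consists of $O(n+d+w^2)$ numbers and a temporary copy of the buffers.
\end{proof}

\end{document}
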